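# Sliced ReLU attention: The sharp trade-off between slices and width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced ReLU attention compares tokens through scalar scores and is evaluated by sorting. Its known universality theorem lets the depth grow with the accuracy and leaves open how the head count trades against the embedding dimension. We determine the underlying law. Suppose that tokens lie in $[0,1]^d$ and that all queries of a network are functions of $r$ scalar features. The total value dimension needed to approximate Lipschitz in-context maps within $\varepsilon$, over all context lengths, is then $\Theta(\varepsilon^{-(d-r)})$. The lower bound holds for every continuous attention kernel, including softmax, at every depth and with arbitrary MLPs. Four sliced ReLU layers attain it.

We also establish a threshold in the head count. With fewer than $d$ sliced heads, the width must grow polynomially in $1/\varepsilon$. With $O(d)$ heads, five attention layers of fixed embedding dimension approximate every continuous in-context map to every accuracy.

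## 1. Introduction

In a Transformer (Vaswani et al., 2017), tokens exchange information only through attention, and softmax attention has a cost that is quadratic in the context length.

Linear attention (Katharopoulos et al., 2020) avoids this cost by compressing the context into a fixed number of averages. Vialard and Boufadène (2025) take another route. Their sliced ReLU attention sends queries and keys to the real line, where sorting gives the exact output in $O(n\log n)$ operations. Rux et al. (2026) extend this approach to additive kernels. They show that such kernels can distinguish arbitrarily many tokens, whereas finite feature maps cannot.

On the theoretical side, universality at a fixed context length goes back to Yun et al. (2020), and one attention layer suffices in $L^p$ (Kajitsuka and Sato, 2024). Furuya et al. (2025, 2026) obtain uniform approximation over all lengths, and Vialard and Boufadène (2025, Proposition 3.4) prove the sliced counterpart. In these uniform results the depth depends on the accuracy, so they do not measure what sorting adds to averaging. Vialard and Boufadène single out the trade-off between head count and embedding dimension as an open direction.

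The closest lower bounds concern one layer of low-rank heads (Amsel et al., 2024), one round of pooling (Wagstaff et al., 2022), or feature rank in one layer and communication over finite alphabets (Opazo, 2026). We allow any depth and exact real messages.

Our lower bound rests on a parametrized form of Gromov's waist inequality. It uses the Borsuk–Ulam argument on binary trees of Gromov (2003) and Memarian (2011), with their convex partitions replaced by a martingale. The martingale is controlled by the backward Gaussian of Huisken (1990); see Klartag (2018) for an earlier stochastic approach to waists. Our upper bound uses shifted grids and digit encodings, as in Kolmogorov (1957) and Ostrand (1965). It treats attention as parallel communication, as in Sanford et al. (2024).

**Main contributions:** We prove matching bounds on the width needed for in-context approximation. Each scalar feature available to the queries lowers the exponent by exactly one. Sliced ReLU attention attains this law, so no other continuous kernel improves on it by more than a constant factor. In particular, linear attention needs total width of order $\varepsilon^{-d}$, while sorting needs only bounded width. We also show that the number of sliced heads required for universality at fixed depth and embedding dimension is $\Theta(d)$. The constructions use no positional encoding.

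**Perspectives:** As in the universality theorems above, we do not count the hidden neurons of the MLPs or the size of the weights. This strengthens the lower bound, but our constructions use very large MLPs and high precision. It remains to find the constant in the head threshold, and the exact exponent when heads are counted in place of query features. Our lower bound uses targets with $d+1$ output coordinates, and we leave scalar targets open.

## 2. Model

Let $\Omega=[0,1]^d$, and give $\mathcal P(\Omega)$ the weak$^*$ topology. A sequence is identified with its empirical measure. We write $\operatorname{clip}(t)=\operatorname{ReLU}(t)-\operatorname{ReLU}(t-1)$.

### 2.1 Standard attention

The *state* $z_\ell(x,\mu)$ of a token $x$ in a context $\mu$ consists of $x$ and the outputs of all heads in the first $\ell$ layers. A head of the next layer has continuous maps $q,k,v$ defined on states. Writing $q_x=q(z_\ell(x,\mu))$, and likewise $k_y$ and $v_y$, its output is

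$$
\frac{\int S(q_x,k_y)\,v_y\,d\mu(y)}{\int N(q_x,k_y)\,d\mu(y)},\tag{1}
$$

where $S$ and $N>0$ are continuous. The network returns a continuous function of the last state. This model includes residual connections and tokenwise MLPs. Softmax corresponds to $S=N=\exp\langle q,k\rangle$.

Errors are measured uniformly on $\Omega\times\mathcal P(\Omega)$. The pairs $(x_1,\frac1n\sum_i\delta_{x_i})$ are dense in this space. For a continuous target, the error is therefore also the worst error over all finite sequences, evaluated at their own tokens.

### 2.2 Sliced ReLU attention

A sliced ReLU head has scalar queries and keys, with

$$
S(q,k)=\operatorname{ReLU}(q-k),\qquad N(q,k)=\tau+|q-k|.
$$

Here $\tau>0$ is arbitrary and fixed. It removes the singularity $0/0$ from the normalization of Vialard and Boufadène; Remark C.1 discusses $\tau=0$. A *sliced ReLU Transformer* uses these heads and ReLU MLPs. All results also hold for their ReLU-bump heads.

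### 2.3 Width and query rank

**Definition 2.1.** The *width* $W$ of a network is the sum of the value dimensions of all heads in all layers. The network has *query rank* at most $r$ if there are real features $\pi_1,\dots,\pi_r$, each a continuous function of the state at some layer, such that every query is a continuous function of the features available before its layer.

The features may depend on the context, and the keys are unrestricted. Three cases are worth noting.

- A network with $H$ sliced heads in total has query rank at most $H$.
- If the queries of layer $\ell$ are functions of $Q_\ell z$, for a matrix $Q_\ell$ and a token representation $z$, the query rank is at most $\sum_\ell\operatorname{rank}Q_\ell$.
- Linear attention has query rank zero, with $W$ equal to the total number of pooled averages.

A standard network with $L$ layers and embedding dimension $D$ has $W\le LD$. Conversely, a sliced network of width $W$ fits in embedding dimension $d+O(W)$: each MLP appends the next queries, keys and values to the state.

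## 3. Expressivity of sliced ReLU Transformers

### 3.1 The trade-off between query rank and width

Let $\operatorname{dist}_\infty$ be the $\infty$-Wasserstein distance. Thus $\operatorname{dist}_\infty(\mu,\mu')\le a$ when $\mu$ can be transported to $\mu'$ by moving all mass a distance at most $a$.

**Definition 3.1 (Lipschitz in-context maps).** The class $\mathcal L$ consists of the continuous maps $\Lambda:\Omega\times\mathcal P(\Omega)\to\mathbb R^{d'}$ satisfying

$$
|\Lambda(x,\mu)-\Lambda(x',\mu')|\le |x-x'|+\operatorname{dist}_\infty(\mu,\mu').
$$

**Theorem 3.2 (Sharp trade-off).** *Let $0\le r\le d$ and $d'\ge d+1$. There are constants $c,C>0$, depending only on $d,d'$, such that the following holds for all sufficiently small $\varepsilon$.*

1. *Every $\Lambda\in\mathcal L$ is approximated within $\varepsilon$ by a sliced ReLU Transformer with four attention layers, at most $C$ heads, query rank at most $r$, and*
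$$W\le C\varepsilon^{-(d-r)}.$$
2. *For some $\Lambda\in\mathcal L$, every network of the form (1) that has query rank at most $r$ and approximates $\Lambda$ within $\varepsilon$ satisfies*
$$W\ge c\,\varepsilon^{-(d-r)},$$
*whatever its depth, kernels and tokenwise maps.*

Tokens with equal query features receive equal messages. The waist inequality gives a large set of such tokens in any one context. In a deep network, however, this set moves with the context. The next lemma, proved in Appendix B, chooses the set and a pair of contexts together.

**Lemma 3.3 (Parametrized waist inequality).** *Let $r<d$ and $\delta>0$. Let $\pi:\mathbb S^W\times\Omega\to\mathbb R^r$ and $g:\mathbb S^W\times\Omega\to\mathbb R^W$ be continuous, with $\pi$ even and $g$ odd in the first variable. There are $s\in\mathbb S^W$ and a finite family $(x_\omega)$ in $\Omega$ such that:*

- *$\pi(s,x_\omega)$ does not depend on $\omega$;*
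- *$\sum_\omega g(s,x_\omega)=0$;*
- *covering the family requires at least $\frac12(5\delta)^{-(d-r)}$ balls of radius $\delta$.*

*Sketch of proof of Theorem 3.2.* For the lower bound, we index contexts by a sphere. The target differs between antipodal contexts everywhere outside $W$ small cells. Lemma 3.3 gives an antipodal pair on which the network agrees at too many tokens for these cells to contain.

For the upper bound, the tokens in each occupied cell act as one processor. The first layer computes the mass of each cell. The second gives each processor four numbers, each intended to encode the whole histogram. Continuity forces some encodings to fail, but we keep the failures fewer than the encodings held by occupied cells.

The last two layers divide all cells, occupied or not, into intervals served by valid encodings. A cell inside an interval receives the encoding and evaluates the target itself. A cell at an endpoint would receive an undecodable mixture, so the senders evaluate the target for it. Each sender's message is then constant away from two locations, and a bounded number of ReLU heads can transmit it. The full proofs are in Appendices B and D. ∎

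### 3.2 Universality at fixed depth and the head count

**Theorem 3.4 (Head threshold).** *There is an absolute constant $C_0$ with the following property. For all $d,d'\ge1$ there is $W_0$ such that every continuous $\Lambda:\Omega\times\mathcal P(\Omega)\to\mathbb R^{d'}$ is approximated to every accuracy by sliced ReLU Transformers with five attention layers, at most $C_0d$ heads in total, and width at most $W_0$.*

*The same conclusion holds with four attention layers, $O(d^2)$ heads and width $O(d^2d')$.*

*Conversely, if $d'\ge d+1$, networks with $H<d$ sliced heads in total need width $\Omega(\varepsilon^{-(d-H)})$ to approximate all of $\mathcal L$ within $\varepsilon$.*

Thus the depth in Proposition 3.4 of Vialard and Boufadène can be made an absolute constant, while the embedding dimension stays independent of the target, the accuracy and the context length. The converse follows from Theorem 3.2, and the positive statements are proved in Appendices D and E.

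### 3.3 Simulating one softmax head

The obstruction already appears when the target is an ordinary softmax head.

**Proposition 3.5.** *Let $y_1,\dots,y_n$ form the regular grid of $\Omega$ with $n=p^d$ points, $p\ge2$. For a suitable $\beta=O_d(n^{2/d})$, consider*

$$
\mathcal A(x)=\frac{\sum_j e^{2\beta\langle x,y_j\rangle-\beta|y_j|^2}v_j}{\sum_j e^{2\beta\langle x,y_j\rangle-\beta|y_j|^2}},\qquad v_j\in[-1,1]^{2^d}.
$$

*Suppose that a network of query rank $r<d$, with context tokens $(y_j,v_j)$ and query token $(x,0)$, approximates $\mathcal A$ within $3^{-d-1}$ for all $x\in\Omega$ and all values. Then $W\ge c_d\,n^{1-r/d}$.*

## Impact Statement

This work is theoretical. It identifies limits of efficient attention architectures and involves no data or trained model.

## References

- N. Amsel, G. Yehudai, J. Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
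- F. Chazal, D. Cohen-Steiner, Q. Mérigot. Geometric inference for probability measures. *Found. Comput. Math.*, 2011.
- T. Furuya, M. de Hoop, G. Peyré. Transformers are universal in-context learners. *ICLR*, 2025.
- T. Furuya, M. de Hoop, G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
- M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.
- G. Huisken. Asymptotic behavior for singularities of the mean curvature flow. *J. Differential Geom.*, 1990.
- T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? *ICLR*, 2024.
- A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs. *ICML*, 2020.
- B. Klartag. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. *J. Geom. Anal.*, 2018.
- A. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR*, 1957.
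- Y. Memarian. On Gromov's waist of the sphere theorem. *J. Topol. Anal.*, 2011.
- V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427, 2026.
- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. AMS*, 1965.
- N. Rux, J. Hertrich, S. Neumayer. Quasi linear kernel attention with infinite capacity. arXiv:2609.35349, 2026.
- C. Sanford, D. Hsu, M. Telgarsky. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
- F.-X. Vialard, S. Boufadène. Sliced ReLU attention: Quasi-linear contextual expressivity via sorting. arXiv:2512.11411, 2025.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.
- C. Yun, S. Bhojanapalli, A. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

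## A. Background on shifted grids

Fix a mesh $\delta\in(0,1]$ and a number $J>d$ of *colors*. The walls of color $\gamma\in\{1,\dots,J\}$ are the hyperplanes $x_i\in\delta(\mathbb Z+\gamma/J)$. Its *cells* are the open cubes between these walls. Put

$$
b_\gamma(x)=\operatorname{clip}\Big(2-\frac{6J}{\delta}\operatorname{dist}(x,\text{walls of }\gamma)\Big),\qquad \chi_c=(1-b_{\gamma(c)})\mathbf 1_c,
$$

where $\gamma(c)$ is the color of $c$. Discard the cells for which $\chi_c$ vanishes on $\Omega$. There remain $O_{d,J}(\delta^{-d})$ cells. The functions $\chi_c$ are $O(J/\delta)$-Lipschitz, and those of one color have disjoint compact supports.

Parallel walls of different colors are at least $\delta/J$ apart. Each coordinate of $x$ can therefore make at most one $b_\gamma(x)$ nonzero, so

$$
\#\{\gamma:b_\gamma(x)\ne0\}\le d.\tag{2}
$$

For $J=d+1$, it follows that $\sum_c\chi_c\ge1$. We call $\psi_c=\chi_c/\sum_{c'}\chi_{c'}$ the *standard partition of unity*. In dimension zero it consists of the constant $1$.

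## B. Proofs of the lower bounds

### B.1 Proof of Lemma 3.3

Put $\nu=d-r$. Let $N$ be a large multiple of $\nu$, and define $h>0$ by $Nh^2=1/8$.

**The configurations.** Consider the binary tree whose internal nodes are the words $a\in\{\pm1\}^{<N}$. Attach a vector $u_a\in\mathbb S^{d-1}$ to each. A leaf $\omega\in\{\pm1\}^N$ defines a walk

$$
X_j=X_0+h\sum_{i\le j}\xi_i,\qquad \xi_i=\omega_i\,u_{\omega_1\dots\omega_{i-1}},
$$

starting at the center $X_0$ of $\Omega$. Let $x_\omega$ be the point of $\Omega$ nearest to $X_N$.

For each internal node $a$, define $F_a\in\mathbb R^r\times\mathbb R^{\nu-1}=\mathbb R^{d-1}$. Its first block is

$$
\sum_{\omega\text{ below }a+}\pi(s,x_\omega)-\sum_{\omega\text{ below }a-}\pi(s,x_\omega).
$$

Its second block lists the inner products of $u_a$ with the last $\nu-1$ increments $\xi_i$ on the path to $a$. Missing increments count as zero. Put also $F_*=\sum_\omega g(s,x_\omega)$. This defines a continuous map

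$$
F:\mathcal M=\prod_a\mathbb S^{d-1}\times\mathbb S^W\longrightarrow E=\prod_a\mathbb R^{d-1}\times\mathbb R^W.
$$

**The map $F$ has a zero.** For each $a$, consider the operation that negates the component indexed by $a$ and exchanges the components in its two subtrees. Together with negation of the last component, these operations generate an action of $G=\operatorname{Aut}(\text{tree})\times\mathbb Z_2$ on both $\mathcal M$ and $E$.

The operation at $a$ permutes the walks, negates $F_a$, exchanges the components of $F$ in the two subtrees, and fixes the others. Negating $s$ negates $F_*$ only. Hence $F$ is equivariant.

The action on $\mathcal M$ is free, because a nontrivial tree automorphism negates the vector at a highest node whose children it exchanges. Now consider the equivariant map $\mathcal M\to E$ that drops the last coordinate in each sphere. Its zeros are the choices of one pole in each sphere. They are nondegenerate and number $|G|$, so they form one orbit.

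The bundle $(\mathcal M\times E)/G$ over the closed manifold $\mathcal M/G$ thus has a section with exactly one nondegenerate zero. Its Euler class modulo $2$ is nonzero, so every continuous section vanishes somewhere. In particular, $F$ has a zero.

At this zero, $\sum_\omega g(s,x_\omega)=0$. Induction from the leaves shows that $\pi(s,x_\omega)$ is constant. Moreover, any $\nu$ consecutive increments of any walk are orthonormal.

**The points are spread out.** Choose $\omega$ uniformly. Then $(X_j)$ is a martingale and $\mathbb E|X_N-X_0|^2=1/8$. By Markov's inequality, $x_\omega=X_N$ with probability at least $1/2$.

Fix $y\in\mathbb R^d$, and set

$$
\Phi(t,x)=t^{-\nu/2}e^{-|x-y|^2/(2t)},\qquad t_j=\frac{\delta^2+(N-j)h^2}{\nu}.
$$

For every orthogonal projection $P$ of rank $\nu$,

$$
-\partial_t\Phi+\tfrac12\operatorname{tr}(P\nabla^2\Phi)=\Phi\,\frac{|P(x-y)|^2-|x-y|^2}{2t^2}\le0.\tag{3}
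$$

Taylor's formula at $(t_{j-1},X_{j-1})$ gives

$$
\Phi(t_j,X_j)-\Phi(t_{j-1},X_{j-1})=h\langle\nabla\Phi,\xi_j\rangle-\frac{h^2}{\nu}\partial_t\Phi+\frac{h^2}{2}\nabla^2\Phi[\xi_j,\xi_j]+O(h^3).
$$

The error constant depends only on $d$ and $\delta$, since $t_j\ge\delta^2/\nu$. The first term has mean zero.

Group the increments into blocks of $\nu$. At a further cost of $O(h^3)$ per increment, evaluate the second and third terms at the start of the block. The increments of a block are orthonormal, so (3) shows that these terms have nonpositive sum along every walk. Consequently,

$$
\mathbb E\,\Phi(t_N,X_N)\le t_0^{-\nu/2}+O(h)\le(8\nu)^{\nu/2}
$$

once $N$ is large enough in terms of $d$ and $\delta$.

On the ball $B(y,\delta)$ we have $\Phi(t_N,\cdot)\ge(e\delta^2/\nu)^{-\nu/2}$. Therefore

$$
\mathbb P\big(X_N\in B(y,\delta)\big)\le(8e\delta^2)^{\nu/2}\le(5\delta)^\nu.
$$

A cover of the points $x_\omega$ contains $X_N$ with probability at least $1/2$, which proves the last assertion. ∎

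### B.2 Antipodal contexts

**Lemma B.1.** *Consider a network of width $W$ and query rank at most $r<d$, and a continuous family of contexts $(\mu_s)_{s\in\mathbb S^W}$. For every $\delta>0$ there is $s$ such that the set of $x\in\Omega$ with equal outputs under $\mu_s$ and $\mu_{-s}$ cannot be covered by fewer than $\frac12(5\delta)^{-(d-r)}$ balls of radius $\delta$.*

*Proof.* Let $\bar\pi(x,\mu)\in\mathbb R^r$ list the query features, and let $o(x,\mu)\in\mathbb R^W$ list all head outputs. Both are continuous. Apply Lemma 3.3 to

$$
\pi(s,x)=\bar\pi(x,\mu_s)+\bar\pi(x,\mu_{-s}),\qquad g(s,x)=o(x,\mu_s)-o(x,\mu_{-s}).
$$

We show by induction on the layers that each $x_\omega$ has the same state in both contexts. This holds initially. If it holds before a layer, every available feature equals half the corresponding component of $\pi(s,x_\omega)$, and so does not depend on $\omega$.

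Each head of that layer therefore receives the same query from all the $x_\omega$. By (1), its output in either context is independent of $\omega$. The corresponding components of $g(s,x_\omega)$ are thus constant in $\omega$ and sum to zero, so they vanish. This completes the induction. ∎

We use the following odd functions. For $s\in\mathbb S^W$, let $p_s(t)=\sum_{j=0}^Ws_jt^j$. This polynomial has at most $W$ roots. Given $m$, compactness provides $a>0$ such that, for every $s$, at most $W$ indices $c\in\{1,\dots,m\}$ satisfy $|p_s(c)|<a$. Put

$$
\sigma_c(s)=\max\{-1,\min\{1,p_s(c)/a\}\}.\tag{4}
$$

Then $|\sigma_c(s)|=1$ apart from at most $W$ *exceptional* indices.

### B.3 Proof of Theorem 3.2(2)

Take the standard partition $(\psi_c)$ with mesh $\delta$ and $m=O_d(\delta^{-d})$ cells. For $\rho$ a sufficiently small multiple of $\delta$, depending only on $d$, choose points $y_c\in[0,1/2]^d$ at mutual distances at least $3\rho$. Define

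$$
D_c(\mu)=\int_0^\rho\big(1-m\,\mu(\overline B(y_c,t))\big)_+\,dt.
$$

This is a truncated variant of the distance to a measure of Chazal et al. (2011). It is weak$^*$ continuous, by the portmanteau theorem and dominated convergence.

It is also $1$-Lipschitz for $\operatorname{dist}_\infty$. Indeed, if $\operatorname{dist}_\infty(\mu,\mu')\le a$, then $\mu'(\overline B(y_c,t+a))\ge\mu(\overline B(y_c,t))$, which gives $D_c(\mu')\le D_c(\mu)+a$.

Let $e_1,e_2,\dots$ denote coordinate vectors, and put

$$
\Lambda(x,\mu)=\kappa\sum_c\psi_c(x)D_c(\mu)\,e_{\gamma(c)}.
$$

At each point at most $d+1$ of the $\psi_c$ are nonzero. They are $O_d(1/\delta)$-Lipschitz, and $D_c\le\rho$. Hence $\Lambda\in\mathcal L$ for some $\kappa=\kappa(d)>0$.

Suppose first that $r<d$. Using (4), let $\mu_s$ be the empirical measure of the $m$ tokens

$$
y_c+\tfrac\rho2\big(1+\sigma_c(s)\big)e_1.
$$

Then $D_c(\mu_s)-D_c(\mu_{-s})=\rho\,\sigma_c(s)$.

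Assume that $W<\frac12(5\sqrt d\,\delta)^{-(d-r)}$. Lemma B.1, with radius $\sqrt d\,\delta$, gives $s$ and a point $x$ outside all exceptional cells at which the two network outputs agree. Some cell $c$ has $\psi_c(x)\ge1/(d+1)$, and it is the only cell of its color containing $x$. Thus

$$
|\Lambda(x,\mu_s)-\Lambda(x,\mu_{-s})|\ge\frac{\kappa\rho}{d+1}.
$$

Taking $\delta$ to be a large enough constant multiple of $\varepsilon$ makes this exceed $2\varepsilon$, a contradiction. Hence $W\ge c\,\varepsilon^{-(d-r)}$.

For $r=d$, the same target varies by more than $2\varepsilon$ with the context, so $W\ge1$. ∎

### B.4 Proof of Proposition 3.5

Put $\delta=1/(p-1)$. Color the grid points by the parities of their $d$ integer coordinates, and set $v_j=\sigma_j(s)e_{\gamma(j)}$.

The softmax weights are proportional to $e^{-\beta|x-y_j|^2}$ and factor over the coordinates. Take $\beta\delta^2$ to be a sufficiently large constant depending on $d$. A grid point $y_j$ nearest to $x$ then has weight at least $3^{-d}$, and the other points of its color together have at most half its weight.

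If $j$ is not exceptional, the targets for $s$ and $-s$ therefore differ by at least $3^{-d}$. So the network outputs can agree only within distance $\sqrt d\,\delta$ of the at most $W$ exceptional grid points. The proof of Lemma B.1 does not use the space in which the context tokens lie, and it gives $W\ge\frac12(5\sqrt d\,\delta)^{-(d-r)}$. ∎

## C. Communication through sliced ReLU heads

### C.1 Reduction to unnormalized heads

It suffices to construct networks with continuous tokenwise maps and heads

$$
U(q)=\int\operatorname{ReLU}(q-k_y)\,v_y\,d\mu(y).\tag{5}
$$

All reachable states lie in compact sets, and we extend maps from closed sets by Tietze's theorem without further comment.

A normalized head with parameters $(\lambda q,\lambda k,\tau v/\lambda)$ converges uniformly to (5) as $\lambda\downarrow0$. For a bump head of bandwidth $b\ge\max(q-k)$, the identity $b\operatorname{ReLU}(1-|q-k-b|/b)=\operatorname{ReLU}(q-k)$ gives (5) exactly.

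Each tokenwise map can be approximated uniformly, near its reachable arguments, by a ReLU MLP in the same variables. By induction on the layers and uniform continuity, these replacements change the output arbitrarily little, uniformly in $(x,\mu)$. They preserve the head count and the width. They also preserve the property that the queries depend only on $x_1,\dots,x_r$.

**Remark C.1.** For $\tau=0$, the lower bounds hold whenever no denominator vanishes, since the outputs are then continuous. The constructions with continuous tokenwise maps also extend to $\tau=0$, with the convention $0/0=0$ and three times as many heads.

To see this, let $Z=\int|q-k|\,d\mu$ and $\varsigma^2=\int(q-k)^2d\mu$. A head with query $1$, key $0$ and values $(k,k^2)$ determines $\varsigma$. The heads with scores $(q,k)$ and $(-q,-k)$, carrying the additional values $(1,k)$, determine $A=\varsigma^2/Z\ge\varsigma$. Then $Z=\varsigma^2/\max(A,\varsigma)$ is a continuous function of the outputs, equal to zero when $\varsigma=0$. Multiplication by $Z$ recovers (5).

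### C.2 Steps and rounds

A *step* of integer radius $R\ge1$ is a sequence $u(t)\in\mathbb R^p$, $t\in\mathbb Z$, with a location $\kappa\in\mathbb R$ and limits $u^\pm$ such that

$$
u(t)=u^-\quad(t\le\kappa-R),\qquad u(t)=u^+\quad(t\ge\kappa+R).
$$

All these data are required to depend continuously on a parameter in a compact set.

**Lemma C.2 (Adding steps).** *Suppose that each token $y$ supplies a step $u_y$ of radius $R$ as a continuous function of its state. Seven heads of total width $O(Rp)$ give $\int u_y(t)\,d\mu(y)$ to every token whose query is the integer $t$.*

*Proof.* The remainder

$$
\tilde u(t)=u(t)-u^--\operatorname{clip}(t-\kappa)(u^+-u^-)
$$

vanishes unless $|t-\kappa|<R$. For each residue $i$ modulo $2R+1$, the vector $v_i=\sum_{t\equiv i}\tilde u(t)$ is continuous in the parameter. Put $T(a)=\operatorname{clip}(a+R+1)-\operatorname{clip}(a-R)$. We claim that

$$
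\tilde u(t)=T(t-\kappa)\,v_{t\bmod(2R+1)}.
$$

If some other $t'\equiv t$ has $\tilde u(t')\ne0$, then $|t-\kappa|>R+1$ and both sides vanish. Otherwise the selected vector is $\tilde u(t)$, and $T=1$ on $[-R,R]$. This proves the claim.

The function $T$ takes four heads, each carrying all the $v_i$. The term $\operatorname{clip}(t-\kappa)$ takes two heads. The term $u^-$ takes one head with query $1$ and key $0$. ∎

An *array* is a family of continuous functions $\psi_0,\dots,\psi_{m-1}:\Omega\to[0,1]$, whose indices we again call cells, with two properties:

- The cells fall into $J_1$ classes, each with pairwise disjoint supports.
- There are a divisor $D$ of $m$ and $J_2$ continuous *address functions* on $\Omega$ such that, for each $c$, one of them equals $\lfloor c/D\rfloor$ on $\operatorname{supp}\psi_c$.

The *mass* of $c$ is $h_c=\int\psi_c\,d\mu$. The cell $c$ *holds* a quantity depending on $\mu$ if a continuous map recovers that quantity from the state of every $x\in\operatorname{supp}\psi_c$, for every $\mu$. This makes sense even when $h_c=0$.

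We use two operations.

- In a *collection*, each cell $c$ obtains $\int\psi_c(y)f_c(z_\ell(y,\mu))\,d\mu(y)$, for prescribed continuous maps $f_c$ with values in $\mathbb R^p$.
- In a *round*, each cell forms from what it holds a message $u_c$, which is a sum of at most four $\mathbb R^p$-valued steps of radius $3$. For some fixed $\eta>0$, the message must vanish whenever $h_c\le\eta$. Each cell $t$ obtains $\sum_cu_c(t)$.

**Lemma C.3.** *A collection or a round takes one layer with $O(J_1J_2)$ heads and width $O(J_1J_2Dp)$. Every query is an address function or a constant.*

*Proof.* Treat each class and each of the four steps separately. In a round, a token $y\in\operatorname{supp}\psi_c$ supplies the step of $c$ multiplied by $\psi_c(y)/\max(h_c,\eta)$. The supports in a class are disjoint, so the location extends continuously to all states, and the values extend by zero. After integration, cell $c$ contributes

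$$
\frac{h_c}{\max(h_c,\eta)}\,u_c=u_c.
$$

In a collection, the token supplies the step $\psi_c(y)f_c\,\mathbf 1_{t=c}$ instead.

If $u$ is a step of radius $3$ at $\kappa$, then $a\mapsto(u(aD),\dots,u(aD+D-1))$ is a step of radius $4$ at $\kappa/D$. Apply Lemma C.2 to this grouped step, once for each address function. ∎

### C.3 Encoding with few failures

**Lemma C.4 (Encoding).** *Suppose that each cell holds at most two numbers in $[0,1]$, which vanish when its mass is below a fixed positive threshold. Let $\xi$ be the vector of all these numbers, and let $n$ be its number of nonzero entries. For any integers $B,K\ge1$, one round with $p=2B$ gives each cell $B$ pairs $(w_j,Y_j)\in[0,1]\times\mathbb R$ such that:*

1. *if $w_j>0$, then $Y_j$ is an integer whose digits in base $K+1$, divided by $K$, approximate the entries of $\xi$ within $1/K$;*
2. *$w_j=1$ for all but at most $3n$ of the $Bm$ pairs.*

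*Proof.* Put $Q=Bm$. As a number $\zeta$ runs through $[i/K,(i+1)/K]$, let $(\alpha,\sigma,\theta)$ traverse the polygonal path

$$
(i,0,0)\to(i,1,0)\to(i,1,Q)\to(i+1,0,Q)\to(i+1,0,0).
$$

This defines continuous functions of $\zeta\in[0,1]$. For $j\in\mathbb Z$, set

$$
\rho_j(\zeta)=\alpha+\sigma\operatorname{clip}(\theta-j),\qquad
E_j(\zeta)=\sigma\big[\operatorname{clip}(\theta-j+1)-\operatorname{clip}(\theta-j-1)\big].
$$

Both vanish at $\zeta=0$. Each $E_j$ is nonnegative, and $E_j(\zeta)>0$ for at most three $j$.

For $0\le j<Q$, we have $\rho_j(\zeta)\in[i,i+1]$. This number is an integer on the first, third and fourth segments. On the second it is an integer unless $j<\theta<j+1$, and in that case $E_j(\zeta)=1$.

Index the entries of $\xi$ from zero, and define

$$
Y_j=\sum_l(K+1)^l\rho_j(\xi_l),\qquad w_j=\Big(1-\sum_lE_j(\xi_l)\Big)_+.
$$

Both assertions follow. Assign to cell $t$ the indices $Bt\le j<B(t+1)$. As a function of $t$, the contribution of one entry $\xi_l$ to the corresponding $2B$ sums is a step of radius $3$ at $\theta(\xi_l)/B$. One round therefore suffices. ∎

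### C.4 Delivering the answers

A cell with a valid encoding can estimate the answer for any other cell. The next lemma lets a few such cells serve arbitrarily many readers.

**Lemma C.5 (Delivery).** *Let $Z\subset\mathbb R^p$ be compact. Let $\omega:Z\to[0,\infty)$ and $g_0,\dots,g_{m-1}:Z\to\mathbb R^{p'}$ be continuous, with $|g_t|\le C\omega$. Suppose that cell $c$ holds $z_c\in Z$, and that $\omega(z_c)=0$ whenever $h_c\le\eta$, for a fixed $\eta>0$. After two rounds with messages of dimension $O(p+p')$, each cell $t$ holds*

$$
\sum_{c:\,\omega(z_c)>0}\lambda_c(t)\,\frac{g_t(z_c)}{\omega(z_c)}.\tag{6}
$$

*Here $\lambda_c(t)\ge0$ and $\sum_c\lambda_c(t)\le1$, with equality whenever $\sum_c\omega(z_c)\ge1$.*

*Proof.* Write $\omega_c=\omega(z_c)$. In the first round, cell $c$ sends $\omega_c(\mathbf 1_{t>c},1)$. It then holds $P_c$ and $P_{c+1}$, where

$$
P_c=\frac{m\sum_{c'<c}\omega_{c'}}{\max(1,\sum_{c'}\omega_{c'})}.
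$$

Let

$$
\lambda_c(t)=\operatorname{clip}(t+1-P_c)-\operatorname{clip}(t+1-P_{c+1}),
$$

which is the length of $[P_c,P_{c+1}]\cap[t,t+1]$. These weights have the stated properties. Put $\lambda_c^+=(2\lambda_c-1)_+$, and set $g_t=0$ for $t\notin\{0,\dots,m-1\}$. In the second round, cell $c$ sends

$$
u_c(t)=\Big(\lambda_c^+(t),\ \lambda_c^+(t)z_c,\ \big(\lambda_c(t)-\lambda_c^+(t)\big)\frac{g_t(z_c)}{\omega_c}\Big).
$$

Since $\lambda_c\le m\omega_c$, this extends continuously by zero to $\omega_c=0$.

To check that it is a permitted message, write

$$
u_c=\lambda_c\,(1,z_c,0)+(\lambda_c-\lambda_c^+)\big(-1,-z_c,g_t(z_c)/\omega_c\big).
$$

The first term is a sum of two steps. The second vanishes when $\lambda_c(t)\in\{0,1\}$, so it is supported within distance $1$ of $\{P_c,P_{c+1}\}$. Multiplying it by $\operatorname{clip}(2-|t-P_c|)$ and by the complementary factor splits it into two more steps.

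For each reader $t$, at most one $c$ has $\lambda_c(t)>1/2$. The first two received components are therefore $(\Gamma,\Gamma z_c)$ for a single $c$, with $\Gamma=\lambda_c^+(t)$. If $\Gamma>0$, then $\omega_c>1/(2m)$. The map

$$
(\Gamma,\Gamma z)\longmapsto\frac{\Gamma\,g_t(z)}{\max(\omega(z),1/(2m))}
$$

is continuous for $\Gamma\in[0,1]$ and $z\in Z$, including at $\Gamma=0$. Adding its value to the third received component gives (6). ∎

## D. Proof of Theorem 3.2(1)

Write $x=(x',x'')\in[0,1]^r\times[0,1]^{d-r}$. Take standard partitions $(\psi'_a)$ and $(\psi''_b)$ of mesh $\delta$ on the two factors, indexed from zero. The second has $D=O_d(\delta^{-(d-r)})$ members. Put

$$
\psi_{aD+b}(x)=\psi'_a(x')\,\psi''_b(x'').
$$

These $m$ functions form an array. Its classes are the $J_1=(r+1)(d-r+1)$ pairs of colors. It has $J_2=r+1$ address functions: for each color of the first factor, take a continuous function of $x'$ equal to $a$ on the support of each $\psi'_a$ of that color. All queries will thus depend on $x'$ only.

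Choose $y_c\in\operatorname{supp}\psi_c$. On the probability simplex, define the continuous functions

$$
F_t(h)=\Lambda\Big(y_t,\sum_ch_c\delta_{y_c}\Big).
$$

Moving the mass $\psi_c\mu$ to $y_c$ displaces it by at most $\sqrt d\,\delta$. For the vector $h$ of cell masses, we get

$$
\Big|\Lambda(x,\mu)-\sum_t\psi_t(x)F_t(h)\Big|\le2\sqrt d\,\delta.\tag{7}
$$

Take $\delta=\varepsilon/(6\sqrt d)$. Then choose $\eta<1/(2m)$ and $K$ such that every $F_t$ changes by at most $\varepsilon/3$ between points at $\ell^\infty$ distance at most $4\eta+2/K$.

**Layer 1.** A collection gives each cell its mass $h_c$. Put $\xi_c=(h_c-2\eta)_+$ and $a_c=\operatorname{clip}(h_c/\eta-1)$. The number $n$ of nonzero $\xi_c$ is at least one, and $a_c=1$ for each of these cells.

**Layer 2.** Apply Lemma C.4 with $B=4$. Those $n$ cells receive $4n$ pairs, so at least one of their pairs has $w_j=1$.

Consider the finitely many integers $Y$ whose rescaled digit vector is within $2\eta+1/K$ of some point $h_Y$ of the simplex. Set $f_t(Y)=F_t(h_Y)$, and extend $f_t$ to a bounded continuous function on $\mathbb R$. Whenever $w_j>0$,

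$$
|f_t(Y_j)-F_t(h)|\le\varepsilon/3\qquad\text{for every }t.
$$

**Layers 3 and 4.** Apply Lemma C.5 to $z_c=(a_cw_j,Y_j)_j$, where $j$ runs over the four indices of $c$, with

$$
\omega(z_c)=\sum_ja_cw_j,\qquad g_t(z_c)=\sum_ja_cw_j\,f_t(Y_j).
$$

The total weight is at least one. Each cell $t$ therefore holds a convex combination $\widehat F_t$ of vectors within $\varepsilon/3$ of $F_t(h)$.

The network returns $\sum_t\psi_t(x)\widehat F_t$. By (7), its error is at most $2\varepsilon/3$, which leaves $\varepsilon/3$ for the replacements of Appendix C.1. By Lemma C.3, it has $O(J_1J_2)$ heads and width

$$
O(J_1J_2Dd')=O_{d,d'}\big(\varepsilon^{-(d-r)}\big).\qquad∎
$$

## E. Proof of Theorem 3.4

For the four-layer statement, take $r=d$ in Appendix D. Then $D=1$ and $J_1=J_2=d+1$, whatever the mesh. For any continuous $\Lambda$, the left side of (7) tends uniformly to zero with $\delta$. The rest of that proof uses only continuity.

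That construction has $O(d^2)$ heads because every color writes to every other. We now arrange that each color writes only to itself.

**Redundant histograms.** Take shifted grids with $J=2d+1$ colors. For each color, the functions $\chi_c$ form a separate array with $J_1=J_2=D=1$. One operation on all these arrays costs $O(d)$ heads.

As in the secret sharing of Shamir (1979), we encode the constant $1$ in the values of a polynomial. Set

$$
P_x(t)=\prod_{\gamma=1}^J\Big(1-b_\gamma(x)\frac t\gamma\Big).
$$

By (2), $P_x$ has degree at most $d$, and $P_x(0)=1$. For every set $T$ of $d+1$ colors, Lagrange interpolation gives constants $\ell^T_\gamma$ such that

$$
\sum_{\gamma\in T}\ell^T_\gamma P_x(\gamma)=1\qquad\text{for all }x.\tag{8}
$$

On a cell $c$ of color $\gamma$, the function $P_x(\gamma)$ equals $\chi_c(x)$ times a continuous function bounded by $A=J^d$. Put

$$
h_c=\int\chi_c\,d\mu,\qquad s_c=\int_cP_x(\gamma)\,d\mu(x),\qquad \xi_c^\pm=(\pm s_c/A-2\eta)_+.
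$$

At most one of $\xi_c^+$ and $\xi_c^-$ is nonzero, and then $h_c>2\eta$.

Choose $y_c\in\Omega\cap\operatorname{supp}\chi_c$. For a $1$-Lipschitz function $f$ with $|f|\le1$, identity (8) gives

$$
\int f\,d\mu=\sum_{\gamma\in T}\ell^T_\gamma\sum_{c:\,\gamma(c)=\gamma}f(y_c)s_c+O_d(\delta).
$$

Thus valid encodings of the vectors $\xi$ of any $d+1$ colors determine $\mu$ within $O_d(\delta+m(\eta+1/K))$ in the bounded Lipschitz metric, where $m$ is the total number of cells. This metric induces the weak$^*$ topology, and $\Lambda$ is uniformly continuous.

Choose $\delta$ small, then $\eta$ small and $K$ large. For each $T$ and each possible tuple $Y$ of valid encodings, select one compatible measure $\mu_Y$ and put $f_{T,t}(Y)=\Lambda(y_t,\mu_Y)$. Extend these functions continuously and boundedly. For every valid tuple,

$$
|f_{T,t}(Y)-\Lambda(x,\mu)|\le\varepsilon/2\qquad(x\in\operatorname{supp}\chi_t).\tag{9}
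$$

**Layers 1 and 2.** Collect $(h_c,s_c)$, and apply Lemma C.4 in each color. We choose $B$ so that some group of tokens receives enough valid encodings.

Partition $\Omega$ into *sites* according to the two sets $\{c:\chi_c(x)>0\}$ and $\{\gamma:b_\gamma(x)=0\}$. A cell meets at most $2^d$ cells of each color. Hence each set $\{\chi_c>0\}$ is a union of at most $M$ sites, where $M$ depends only on $d$. We say that these sites belong to $c$.

Put $\eta'=\eta/M$, and call a site *heavy* if its mass is at least $2\eta'$. Let $n$ be the number of heavy sites. There are finitely many sites, so $n\ge1$ for every $\mu$ if $\eta$ is small enough.

Every cell with $h_c>2\eta$ has a heavy site. The vector $\xi$ of each color therefore has at most $n$ nonzero entries. By Lemma C.4, at most $3n/B$ cells of each color have no pair with $w_j=1$. Altogether, at most $3nJM/B$ sites belong to such cells.

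Take $B=3JM+1$. There is then a heavy site $\Sigma$ each of whose cells holds a pair with $w_j=1$. By (2), there is a set $T_0$ of $d+1$ colors for which $b_\gamma=0$ on $\Sigma$.

**Layer 3.** For every cell $c'$ meeting $c$, of any color, let $c$ collect

$$
h_{cc'}\cdot\big(1,(w_j,Y_j)_{j\text{ of }c'}\big),\qquad h_{cc'}=\int\chi_c\chi_{c'}\,d\mu.
$$

This is a collection, because every token with $\chi_{c'}>0$ can recover the pairs of $c'$. Its dimension depends only on $d$.

Cell $c$ divides by $\max(h_{cc'},\eta')$ and multiplies each resulting weight by $\operatorname{clip}(h_{cc'}/\eta'-1)$. This produces a record $z_c$ with $2^dB$ slots per color, padded with zeros. Every slot of positive weight contains a valid encoding.

A *selection* consists of a set $T$ of $d+1$ colors and one slot of each. Its weight $w$ is the product of the slot weights, and its tuple of encodings is denoted by $Y$. Define

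$$
\omega(z_c)=\sum_{\text{selections}}w,\qquad g_t(z_c)=\sum_{\text{selections}}w\,\big(f_{T,t}(Y),1\big).
$$

Since $h_{cc'}\le h_c$, we have $\omega(z_c)=0$ when $h_c\le\eta'$. If $c$ and $c'$ are cells of $\Sigma$ with colors in $T_0$, then $h_{cc'}\ge2\eta'$. Each such $c$ therefore has a selection of weight one. So every color in $T_0$ has total weight at least one.

**Layers 4 and 5.** Apply Lemma C.5 in each color. Every cell $t$ obtains a pair $(G_t,L_t)$. Here $G_t$ is a nonnegative combination of estimates satisfying (9), and $L_t$ is the sum of its coefficients. Moreover, $L_t=1$ if the color of $t$ lies in $T_0$. The network returns

$$
\frac{\sum_t\chi_t(x)G_t}{\sum_t\chi_t(x)L_t}.
$$

By (2), some color in $T_0$ has $b_\gamma(x)=0$, so the denominator is at least one. The output is thus a continuous function of the state, and it is a convex combination of vectors within $\varepsilon/2$ of $\Lambda(x,\mu)$.

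Each of the five layers uses $O(1)$ heads per color, and all message dimensions depend only on $d$ and $d'$. The replacements of Appendix C.1 complete the proof. ∎
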